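# The Price of Determinism for Non-Binary Types Under Hard Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the disclosure of a dataset whose type (empirical distribution) must be preserved within $D$ in every coordinate, with privacy measured by maximal $\alpha$-leakage, $\alpha>1$. For binary data, a deterministic mechanism is known to be optimal. We show how far this extends. When $1/D$ is a large integer dividing the dataset size, and both the alphabet and the dataset have size at least $D^{-3}$, we determine the optimal leakage up to an additive constant. In this regime the best deterministic mechanism leaks $\log(1/D)+O(\log\log(1/D))$ more. When the alphabet size $k\ge2$ and the permitted count error $m\ge1$ are fixed and the dataset grows, the loss from determinism vanishes if and only if $k\le3$ or $(k,m)=(4,1)$. This follows from a complete classification of the parameters for which the zero-sum lattice has perfect codes in the maximum metric.

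**Index Terms.** Privacy-utility tradeoff, maximal $\alpha$-leakage, hard distortion, covering numbers, perfect codes.

## I. Introduction

A curator who publishes a modified dataset may have to promise that every frequency in it is close to the true one. It is convenient to keep this promise with a deterministic rule, since the release is then reproducible and repeating it reveals nothing new. This raises the question of how much privacy the convenience costs.

Liao, Kosut, Sankar, and Calmon [1], [2] characterized the privacy-utility tradeoff (PUT) for maximal $\alpha$-leakage under such *hard distortion* constraints. For $\alpha>1$, it is the logarithm of a fractional covering number. They evaluated it for binary types, found an optimal mechanism that is deterministic, and proposed studying richer data models. To our knowledge, the corresponding problem for larger alphabets has remained open.

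Several related problems have been studied. Reznik [3] analyzed lattice quantizers for the probability simplex. Schütt's entropy estimates [4] give the logarithm of the $\ell_\infty$ covering number of the $\ell_1$ ball up to a constant factor, which is too coarse to separate fractional from integral covers. Perfect codes in the discrete simplex and the zero-sum lattice have been studied in the $\ell_1$ metric [5], [6]. That metric has the same balls as the distortion in [1] only for alphabets of size at most three. Recently, Wang and Xue [7] proved that covering space by translates of a simplex requires density linear in the dimension. One step of our converse adapts their argument.

We show that: (i) for large alphabets and datasets and a small tolerance $D=1/N$, the optimal PUT has an explicit form up to an additive constant, and determinism multiplies the adversary's maximal guessing gain by $N$, up to a logarithmic factor; (ii) for a fixed alphabet and count error, deterministic mechanisms are asymptotically optimal for binary and ternary data, in one quaternary case, and in no other case.

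Sec. II reviews the leakage measure and the covering formulation. Sec. III states the results, and Sec. IV describes the exceptional quaternary mechanism. The proofs are in the appendix.

## II. Maximal $\alpha$-Leakage and Covering Numbers

Let $X^n$ and $Y^n$ be the original and disclosed datasets over an alphabet of size $k$. We assume throughout that $X^n$ has full support and that $\alpha\in(1,\infty]$. Logarithms are natural. Maximal $\alpha$-leakage equals the supremum of the Sibson mutual information of order $\alpha$ over input distributions [1, Thm. 1].

As in [1, Sec. IV], a mechanism is *feasible* if
$$\|P_{X^n}-P_{Y^n}\|_\infty\le D=m/n$$
with probability $1$, where $P_{x^n}$ is the type of $x^n$. Let $\mathrm{PUT}(D)$ be the least leakage of a feasible mechanism, and $\mathrm{PUT}^{\det}(D)$ the least leakage of a feasible deterministic mechanism. The *price of determinism* is
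$$\Delta\triangleq\mathrm{PUT}^{\det}(D)-\mathrm{PUT}(D).$$

For a type $x$, let $B_D(x)$ be the set of types within $\ell_\infty$ distance $D$ of $x$. Let $\tau^*$ be the least total mass of a measure on types that gives every $B_D(x)$ mass at least $1$. Let $\tau$ be the least size of a set of types that meets every $B_D(x)$.

By [1, Thm. 4], $\mathrm{PUT}(D)=-\log\max_Q\min_xQ(B_D(x))$. A deterministic mechanism leaks the logarithm of the size of its range. Hence, for every $\alpha>1$,
$$\mathrm{PUT}(D)=\log\tau^*,\qquad \mathrm{PUT}^{\det}(D)=\log\tau. \tag{1}$$
For $k=2$, both equal $\log\lceil (n+1)/(2m+1)\rceil$ [1, Thm. 5].

We use two standard facts.

* **(F1)** If a finite set system has a fractional cover of weight $W$ by sets of size at most $d$, then it has a cover by at most $(1+\log d)W$ sets [8].
* **(F2)** A log-concave density on $\mathbb R$, or a log-concave probability mass function on $\mathbb Z$, with standard deviation $\sigma$ is bounded by $C/\sigma$ for an absolute constant $C$ [9], [10]. Both classes are closed under convolution.

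## III. Privacy-Utility Tradeoff for Non-Binary Types

The first theorem treats large alphabets. For an integer $N\ge2$, define
$$A_j\triangleq\binom kj\Big(\frac{N-j}{j}\Big)^{j},\qquad A\triangleq\max_{1\le j<N}A_j .$$

**Theorem 1.** *There are absolute constants $N_0$ and $C$ with the following property. Let $N\ge N_0$, $k\ge N^3$ and $n\ge N^3$, with $N$ dividing $n$, and let $D=1/N$. Then*
$$\big|\mathrm{PUT}(D)-\log A-\tfrac12\log N\big|\le C,$$
$$\big|\Delta-\log N\big|\le\log\log N+C .$$

The proof is in Appendix A. The index $j$ counts the symbols whose frequency exceeds $D$, since these force the output to have positive frequency. The near-optimal target distribution is a mixture of uniform distributions on faces of the simplex, rounded to types.

**Remark 1.** For $k=n=N^3$, Theorem 1 gives $\Delta=(\frac13+o(1))\log n$, whereas $\Delta=0$ for all binary datasets. The gap is of lower order than the leakage itself, so detecting it requires estimates of $\tau$ and $\tau^*$ that are accurate in their polynomial factors.

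We next fix $k$ and $m$ and let $n$ grow. Differences of count vectors lie in the zero-sum lattice, and the permitted differences form a ball:
$$\Lambda\triangleq\Big\{z\in\mathbb Z^k:\sum_iz_i=0\Big\},\qquad B\triangleq\Lambda\cap[-m,m]^k .$$
A *perfect code* is a set $T\subset\Lambda$, not necessarily a sublattice, such that the sets $t+B$, $t\in T$, partition $\Lambda$.

**Theorem 2.** *Let $k\ge2$ and $m\ge1$. A perfect code exists if and only if $k\le3$ or $(k,m)=(4,1)$.*

The proof is in Appendix B. It examines the uncovered points just above and below the zero-sum hyperplane, each of which induces a tournament on the alphabet. Appendix C derives the following consequence.

**Theorem 3.** *Fix $k\ge2$ and $m\ge1$, and let $n\to\infty$ with $D=m/n$. Then*
$$\mathrm{PUT}(D)=\log\binom{n+k-1}{k-1}-\log|B|+o(1).$$
*If $k\le3$ or $(k,m)=(4,1)$, then $\Delta\to0$. In all other cases,*
$$0<\liminf\Delta\le\limsup\Delta\le\tfrac12\log k+C,$$
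*where $C$ is an absolute constant.*

The upper bound applies the balancing idea of Knuth [11], in the non-binary form of Swart and Weber [12].

## IV. Example: Quaternary Types with Unit Error

Let $(k,m)=(4,1)$, so that $|B|=19$, and define
$$\varphi(z)=z_2+7z_3+11z_4\pmod{19}.$$
The points of $B$ are $0$, the nine vectors below, and their negatives.

| $z$ | $\varphi(z)$ | $z$ | $\varphi(z)$ | $z$ | $\varphi(z)$ |
|---|---|---|---|---|---|
| $(-1,1,0,0)$ | 1 | $(0,0,-1,1)$ | 4 | $(-1,0,1,0)$ | 7 |
| $(1,1,-1,-1)$ | 2 | $(-1,1,-1,1)$ | 5 | $(1,0,0,-1)$ | 8 |
| $(1,-1,-1,1)$ | 3 | $(0,-1,1,0)$ | 6 | $(0,1,0,-1)$ | 9 |

Thus $\varphi$ maps $B$ bijectively onto $\mathbb Z_{19}$, and its kernel in $\Lambda$ is a perfect code.

Given a count vector $x$ with positive entries, the mechanism finds the $z\in B$ with $\varphi(z)=\varphi(x)$ and releases a fixed dataset with counts $x-z$. If $x$ has a zero entry, it releases a fixed dataset with counts $x$. The leakage is $\log\binom{n+3}{3}-\log19+o(1)$, which is asymptotically optimal.

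The kernel also packs regular octahedra with density $18/19$, the optimal lattice density found by Minkowski [13]. We claim no novelty for the lattice itself.

## V. Conclusion

The optimality of deterministic mechanisms for binary types extends, asymptotically in the dataset size, only to ternary types and to one quaternary case. In the large-alphabet regime of Theorem 1, determinism costs $\log(1/D)$ up to a doubly logarithmic term. The positive lower bound in Theorem 3 is not quantitative, and we do not know whether the order $\log k$ of the upper bound there is attained.

## Appendix

### A. Proof of Theorem 1

Write $L=\log N$. The letters $c,C$ denote positive absolute constants, $N$ is sufficiently large, and inequalities between vectors are coordinatewise. By (1), it suffices to prove
$$cA\sqrt N\le\tau^*\le CA\sqrt N,\qquad cAN^{3/2}/L\le\tau\le CAN^{3/2}L. \tag{2}$$

#### 1) The dominant term

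Choose $a^*$ with $A_{N-a^*}=A$, and let $I(t)=t-1-\log t$.

**Lemma 1.** *We have $a^*+1\le N/(1.9L)$. Moreover, for $1\le a<N$ and $a_0=a^*+\operatorname{sgn}(a-a^*)$,*
$$A_{N-a}\le A\,e^{-NI(a/a_0)}. \tag{3}$$

*Proof.* The function $g(x)=x\log\frac{N-x}{x}$ satisfies
$$g'(x)=\log\frac{N-x}{x}-\frac N{N-x},\qquad g''(x)\le-\frac N{(N-x)^2}.$$
The first claim is clear if $a^*=1$. Otherwise put $j=N-a^*$ and $w=N/(a^*-1)$. Then
$$0\ge\log\frac{A_{j+1}}{A_j}\ge\log\frac{k-j}{j+1}+g'(j+1)\ge\log(N^2-1)-\log w-w .$$
Hence $w\ge1.95L$, which gives the first claim.

Binomial coefficients are log-concave, so the bound on $g''$ shows that $\psi(a)=\log A_{N-a}-N\log a$ is concave on the integers $1,\dots,N-1$. If $a>a^*$, then
$$\psi(a_0)-\psi(a^*)\le-N\log(a_0/a^*)\le-N/a_0.$$
If $a<a^*$, the same difference is at most $N/a_0$. In both cases concavity gives $\psi(a)\le\psi(a_0)-N(a-a_0)/a_0$, which implies (3). The case $a=a^*$ is trivial. ∎

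#### 2) Lower bounds

In this part, set
$$j=N-a^*,\qquad E=a^*/N,\qquad E'=(1-2/N)E,\qquad \beta=2LE/j.$$
Lemma 1 gives $j\ge N/2$ and $\beta\le2/N$.

Choose a uniformly random set $J$ of $j$ symbols. Let $\xi$ be uniform among the nonnegative vectors supported on $J$ with sum $E'$. Let $G$ be the event $\max_i\xi_i\le\beta$. A union bound gives
$$\mathbb P(G^c)\le j(1-2L/j)^{j-1}\le\tfrac12.$$

**Lemma 2.** *For every $y\in\mathbb R_{\ge0}^k$,*
$$\mathbb P(G,\ \xi\le y)\le\frac{C\,e^{-N(1-\|y\|_1)}}{A\sqrt N}.$$

*Proof.* Replacing $y_i$ by $\min(y_i,\beta)$ preserves the event and does not increase the right side. We may therefore assume $Ny_i\le2$. Let $V_J$ be the convolution of the indicators of $[0,y_i]$, $i\in J$, evaluated at $E'$. Then
$$\mathbb P(\xi\le y)=\frac{(j-1)!}{\binom kj(E')^{j-1}}\sum_{|J|=j}V_J .$$

Suppose $V_J>0$, so that $\sum_{i\in J}y_i\ge E'$. Let $f_J$ be the density of a sum of independent variables with densities proportional to $e^{Nt}$ on $[0,y_i]$, $i\in J$. Then
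$$V_J=e^{-NE'}N^{-j}f_J(E')\prod_{i\in J}(e^{Ny_i}-1).$$
Each summand has density within a factor $e^2$ of uniform. The variance of the sum is therefore at least $c\sum_{i\in J}y_i^2\ge c(E')^2/j$, and (F2) gives $f_J\le C\sqrt j/E'$.

Next,
$$\sum_{|J|=j}\prod_{i\in J}(e^{Ny_i}-1)=e^{N\|y\|_1}\,\mathbb P(S=j),$$
where $S$ is a sum of independent Bernoulli variables with means $1-e^{-Ny_i}\le1-e^{-2}$. If $\mathbb ES\ge j/2$, then $\operatorname{Var}S\ge cj$, and (F2) gives $\mathbb P(S=j)\le C/\sqrt j$. If $\mathbb ES<j/2$, Chebyshev's inequality gives $\mathbb P(S=j)\le2/j$.

Combining these estimates,
$$\mathbb P(\xi\le y)\le\frac{C\,(j-1)!\,e^{N(\|y\|_1-E')}}{\binom kj(NE')^j}.$$
The lemma follows from $(NE')^j\ge c(a^*)^j$, from $N(1-E')\le j+2$, and from $(j-1)!\,e^j\le Cj^j/\sqrt j$. ∎

Consider any $\xi'\ge0$ supported on $J$ with $\|\xi'\|_1\le(1-1/N)E$. The numbers $D+\lceil n\xi'_i\rceil/n$, $i\in J$, have sum at most $1$, because $jD+E=1$ and $j/n\le N^{-2}\le E/N$. Assigning the remaining mass arbitrarily in multiples of $1/n$ gives a type $x$ such that
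$$y\ge\xi'\quad\text{for all }y\in B_D(x). \tag{4}$$

By (4), an optimal fractional cover gives mass at least $1$ to $\{y:y\ge\xi\}$ for every $\xi$. Averaging over $G$ and applying Lemma 2 yields $1/2\le C\tau^*/(A\sqrt N)$. This is the lower bound on $\tau^*$.

Now let $\mathcal C$ be a set of $\tau$ types meeting every ball. We use a multiplicative version of the strip argument of [7]. For $y\in\mathcal C$ with $y\ge\xi$, define
$$w_y=\min_{i\in J}\frac{y_i}{\xi_i}-1,$$
and set $w_y=0$ for the other $y\in\mathcal C$.

Suppose that $G$ holds and $\beta\sum_yw_y<E/N$. For each $y\in\mathcal C$ with $y\ge\xi$, choose a minimizing coordinate $i$ and increase that coordinate of $\xi$ by slightly more than $w_y\xi_i\le w_y\beta$. The resulting vector $\xi'$ has sum at most $E'+E/N=(1-1/N)E$, and no $y\in\mathcal C$ satisfies $y\ge\xi'$. This contradicts (4).

Therefore, on $G$, we have $\sum_yw_y\ge E/(N\beta)\ge1/(4L)$. It follows that $\sum_y\min(w_y,1)\ge1/(4L)$. Taking expectations and using Lemma 2,
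$$\frac1{8L}\le\sum_{y\in\mathcal C}\int_0^1\mathbb P\Big(G,\ \xi\le\frac y{1+w}\Big)dw\le\frac{C\tau}{A\sqrt N}\int_0^1e^{-Nw/2}dw\le\frac{C\tau}{AN^{3/2}} .$$
This is the lower bound on $\tau$.

#### 3) Upper bounds

For $0\le j<N$, put $a=N-j$ and $E_j=a/N$. A *request of order $j$* is a vector $r\ge0$ with exactly $j$ nonzero entries, all multiples of $N^{-3}$, such that $\|r\|_1\le E_j+N^{-2}$. A probability vector $y$ *serves* $r$ if $r_i\le y_i\le r_i+D$ for all $i$.

Given a type $x$, rounding each $\max(x_i-D,0)$ up to a multiple of $N^{-3}$ produces a request. Any $y$ serving this request satisfies $\|x-y\|_\infty\le D$. We can turn $y$ into a type by rounding each $ny_i$ up or down while preserving the sum. This keeps $y$ within $D$ of every such $x$, since $nD$ is an integer.

We will construct a measure $\nu$ such that:

* every request is served with $\nu$-mass at least $1$;
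* $\nu$ has total mass at most $CA\sqrt N$;
* $\nu$ is supported on vectors with at most $2N^2$ nonzero entries.

This proves the upper bound on $\tau^*$. Each vector in the support serves at most $(2N^5+1)^N$ requests, so (F1) then proves the upper bound on $\tau$.

The request of order $0$ is served by a unit mass at a vector uniform on $N$ symbols. We divide the other orders into three groups, with $a_0$ as in Lemma 1.

**Orders with $a>N/100$.** Round the entries of $r$ up to multiples of $D/2$. The sum is then at most $E_j+N^{-2}+jD/2\le1$. Spread the remaining mass equally on the first $N$ symbols outside the support. The resulting vector serves $r$.

The number of vectors obtained for order $j$ is at most $\binom kj4^N\le400^NA_j$. Give each of them unit mass. Lemma 1 gives $a/a_0\ge0.019L$, so $I(a/a_0)\to\infty$ uniformly over this group. By (3), the total mass of the group is $o(A)$.

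**A bound for the other two groups.** Suppose $a\le N/100$. Let $Q_s$ be the distribution obtained by choosing $s$ symbols uniformly and then a uniform probability vector $U$ on them. Put $p_s=\mathbb P(\max_iU_i\le1/N)$.

For a request $r$ of order $j\le s$,
$$Q_s(y\ge r)=\frac{\binom sj}{\binom kj}(1-\|r\|_1)^{s-1}.$$
Conditioned on this event and on the chosen symbols, $y$ is distributed as $r+(1-\|r\|_1)U$. Also $1-\|r\|_1\ge(1-E_j)(1-2N^{-2})$. Hence, for $j\le s\le2N^2$,
$$Q_s(y\text{ serves }r)\ge\frac{c\,p_s}{A_j}\binom sjE_j^{\,j}(1-E_j)^{s-j}. \tag{5}$$

The numbers $\binom sjE_j^{\,j+1}(1-E_j)^{s-j}$, $s\ge j$, form a negative binomial distribution. Its mean is $(j+1)/E_j-1$ and its variance is at most $N/E_j^2$. By Chebyshev's inequality, it gives probability at least $3/4$ to the window
$$W_j=\{s\in\mathbb Z:|s-j/E_j|\le3\sqrt N/E_j\}.$$
Every $s\in W_j$ satisfies $0.9N/E_j\le s\le2N^2\le k$. Summing (5), we see that all requests of order $j$ are served with mass at least $1$, provided that
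$$\nu\text{ includes }Q_s\text{ with weight at least }CA_jE_j/p_s\text{ for each }s\in W_j. \tag{6}$$

**Orders with $a\le N/100$ and $a/a_0\notin[0.9,1.1]$.** Here (3) gives $A_j\le Ae^{-N/300}$.

Write $U_i=X_i/\sum_lX_l$, where $X_1,\dots,X_s$ are independent unit exponentials. For $s\in W_j$, put $t=s/(2N)\ge45$. Conditioned on $\max_iX_i\le t$, the $X_i$ are independent, with means at least $0.9$ and variances at most $2$. Their sum is then at least $s/2$ with probability at least $1/2$, and in that case $\max_iU_i\le1/N$. Thus
$$p_s\ge\tfrac12(1-e^{-t})^s\ge\tfrac12e^{-4Nte^{-t}}\ge\tfrac12e^{-N/600}.$$
Satisfying (6) separately for every order in this group costs at most $CN^{3/2}Ae^{-N/600}=o(A)$.

**Orders with $a/a_0\in[0.9,1.1]$.** Lemma 1 gives $s\ge1.5NL$ on $W_j$, so
$$p_s\ge1-s(1-1/N)^{s-1}\ge\tfrac12.$$
Classify these orders by the value of $a_0$, which has at most three possibilities, and by the integer $\ell\ge0$ for which $Ae^{-\ell-1}<A_j\le Ae^{-\ell}$. Since $I(t)\ge(t-1)^2/3$ on $[0.9,1.1]$, (3) gives
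$$|a-a_0|\le a_0\sqrt{3(\ell+1)/N}.$$

The window $W_j$ has center $N^2/a-N$ and radius $3N^{3/2}/a$. The union of the windows in one class therefore contains at most $C\sqrt{\ell+1}\,N^{3/2}/a_0$ integers. For each integer $s$ in this union, add $Q_s$ to $\nu$ with weight $CAe^{-\ell}a_0/N$. This satisfies (6), at total cost at most
$$CA\sqrt N\sum_{\ell\ge0}\sqrt{\ell+1}\,e^{-\ell}\le CA\sqrt N .$$
The construction of $\nu$ is complete, and (2) follows. ∎

### B. Proof of Theorem 2

#### 1) Existence

It suffices to find a homomorphism $\Lambda\to\mathbb Z_{|B|}$ that is injective on $B$. For $k=2$, take $z_1\bmod(2m+1)$. For $(k,m)=(4,1)$, take $\varphi$ from Sec. IV.

For $k=3$, we have $|B|=3m^2+3m+1$, and we use the classical hexagonal tiling given by $(m+1)z_1-mz_2\bmod|B|$. To check injectivity, let $v\in\Lambda$ lie in the kernel, with $\|v\|_\infty\le2m$. Then $(m+1)v_1-mv_2\in\{0,\pm|B|\}$. Up to sign, $(v_1,v_2)$ is therefore $u(m,m+1)$ or $(2m+1,-m)+u(m,m+1)$ for an integer $u$. The first form forces $v=0$, because $v_3=-u(2m+1)$. In the second form, $v_1\le2m$ forces $u\le-1$, and then $v_2<-2m$, which is impossible.

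#### 2) Holes

Suppose $T$ is a perfect code, and consider the cubes $t+\{-m,\dots,m\}^k$, $t\in T$. These cubes are disjoint in $\mathbb Z^k$. Indeed, if two of them meet, the corresponding real cubes intersect in a box with integer endpoints. This box contains the midpoint of the two centers, which has sum zero, and hence contains a point of $\Lambda$.

An *upper hole* is a point of $\mathbb Z^k$ with coordinate sum $1$ that lies in no cube. A *lower hole* is such a point with sum $-1$. Every statement about upper holes has a counterpart for lower holes, obtained by replacing $T$ with $-T$.

All counts below are asymptotic averages per cube over growing boxes, in which boundary terms are negligible. The number of upper holes per cube, and also of lower holes, is
$$\mu_k=\#\Big\{z\in\{-m,\dots,m\}^k:\sum_iz_i=0\Big\}-\#\Big\{z\in\{-m,\dots,m\}^k:\sum_iz_i=1\Big\}.$$

Let $\chi_\ell(\theta)=\sum_{|u|\le\ell}e^{\mathrm iu\theta}$. These functions are orthonormal for the measure $(1-\cos\theta)\,d\theta/2\pi$ on $[-\pi,\pi]$, and $\mu_k$ is the integral of $\chi_m^k$ against this measure. The identity $\chi_\ell\chi_m=\sum_{u=|\ell-m|}^{\ell+m}\chi_u$ gives
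$$\chi_m^2=\sum_{\ell=0}^{2m}\chi_\ell,\qquad \chi_m^3=\sum_{\ell=0}^{3m}\min(2\ell+1,\,3m+1-\ell)\,\chi_\ell .$$
With $\rho=2m^2+2m+1\ge5$, it follows that
$$\mu_4=2m+1,\qquad\mu_5=\tfrac12(5m^2+5m+2),\qquad\mu_6=\rho\,\mu_4 .$$
The even moments are log-convex by the Cauchy–Schwarz inequality. Also, $\chi_m^2-\chi_m$ is a nonnegative combination of the $\chi_\ell$. Consequently,
$$\mu_{2s+2}\ge\rho\,\mu_{2s},\qquad\mu_{2s+1}\ge\mu_{2s}\qquad(s\ge2). \tag{7}$$

Fix an upper hole $x$. Let $t_i$ be the center of the cube containing $x-e_i$, and let $Z$ be the matrix with rows $Z_i=x-t_i$. Since $x$ is uncovered,
$$Z_{ii}=m+1,\qquad|Z_{ij}|\le m\ \ (j\ne i),\qquad\sum_{j\ne i}Z_{ij}=-m .$$
In particular, the $t_i$ are distinct. Two distinct centers differ by at least $2m+1$ in some coordinate. For $t_i$ and $t_j$, this can only be coordinate $i$ or $j$. Thus
$$Z_{ij}=-m\quad\text{or}\quad Z_{ji}=-m\qquad(i\ne j).$$

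Call $\{i,j\}$ a *double pair* if both equalities hold, and let $\delta(x)$ be the number of double pairs. Let $o_i$ be the number of entries $-m$ in row $i$. The row sum gives $-m\le-mo_i+m(k-1-o_i)$. Therefore
$$o_i\le k/2,\qquad\sum_io_i=\binom k2+\delta(x). \tag{8}$$
If $Z_{ij}>-m$, then $x-e_i-e_j$ lies in the cube centered at $t_i$. Hence, for $i\ne j$,
$$x-e_i-e_j\text{ is a lower hole}\ \Longrightarrow\ \{i,j\}\text{ is a double pair}. \tag{9}$$

#### 3) Even $k=2s\ge4$

Call a point of $\Lambda$ a *vertex* if it differs from the center of its cube by $\pm m$ in every coordinate. There are $\binom{2s}s$ vertices per cube.

If $o_i=s$, the row sum forces $x-e_i$ to be a vertex. By (8), at least $\binom k2+\delta(x)-k(s-1)=s+\delta(x)$ rows have $o_i=s$. So every hole $x$ is adjacent to at least $s+\delta(x)$ vertices.

For a vertex $v$, let $u_+(v)$ count the upper holes $v+e_i$, and let $u_-(v)$ count the lower holes $v-e_j$. The index $i$ must be one of the $s$ positive positions of $v$ relative to its center, and $j$ one of the $s$ negative positions. In particular, $u_\pm(v)\le s$.

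Let $P$ count the pairs consisting of an upper and a lower hole whose difference is $e_i+e_j$ with $i\ne j$. Each pair has two intermediate points, so $\sum_vu_+u_-\le2P$. By (9) and its counterpart, the sum of $\delta$ over holes of both kinds is at least $2P$. Thus, per cube,
$$2s\mu_k\le\sum_v(u_++u_-)-2P\le\sum_v(u_++u_--u_+u_-)\le s\binom{2s}s .$$
This gives $\mu_{2s}\le\frac12\binom{2s}s\le3\cdot4^{s-2}$. On the other hand, (7) gives $\mu_{2s}\ge(2m+1)5^{s-2}$. Both bounds can hold only if $(k,m)=(4,1)$.

#### 4) Odd $k=2s+1\ge5$

Now (8) forces $o_i=s$ for all $i$ and $\delta(x)=0$. Every row and every column of $Z$ therefore has exactly $s$ entries $-m$. The other $s$ off-diagonal entries in a row fall short of $m$ by a total of $m$. In particular, they are nonnegative.

Suppose that $x'=x+e_i-e_j$, with $i\ne j$, is also an upper hole, with matrix $Z'$. Row $j$ of $Z$ and row $i$ of $Z'$ describe the cube containing $x-e_j=x'-e_i$. Since $x$ and $x'$ are uncovered, $Z_{ji}=Z'_{ij}=m$.

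For $l\notin\{i,j\}$, the centers described by $Z_l$ and $Z'_l$ differ by $Z'_l-Z_l-e_i+e_j$. This vector is either zero or has an entry of absolute value at least $2m+1$. Therefore
$$Z'_l=Z_l+e_i-e_j\quad\text{unless}\quad(Z_{li},Z'_{li})=(m,-m)\ \text{ or }\ (Z_{lj},Z'_{lj})=(-m,m). \tag{10}$$

The sets
$$R=\{l:Z_{li}=-m\},\qquad R'=\{l:Z'_{lj}=-m\}$$
each have $s$ elements, and both lie among the $2s-1$ indices outside $\{i,j\}$. Applying (10) on their intersection gives
$$R\cap R'\ne\emptyset,\qquad Z_{lj}=-m+1\ \text{ for all }l\in R\cap R'. \tag{11}$$

**The case $m\ge2$.** An entry $-m+1$ is impossible, so (11) shows that each point of $\Lambda$ is adjacent to at most one upper hole.

Relative to its center, a point adjacent to an upper hole has $s$ entries $-m$, and its other $s+1$ entries fall short of $m$ by a total of $m$. Counting adjacencies gives
$$\mu_{2s+1}\le\frac1{2s+1}\binom{2s+1}s\binom{m+s}s. \tag{12}$$
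For $s=2$, the right side is $(m+1)(m+2)<\mu_5$. For $s=3$, it is $5\binom{m+3}3$, which is less than $\mu_6$ because $19m^3+6m^2-31m-24>0$ for $m\ge2$. For $s\ge3$, increasing $s$ by one multiplies the right side by at most $m+4\le\rho$. Thus (7) contradicts (12) for all $s\ge2$.

**The case $m=1$.** Relative to its center, a point adjacent to a hole of either kind has $s$ entries $1$, $s$ entries $-1$, and one zero. There are $k\binom{2s}s$ such points per cube. Each is adjacent to at most $s$ holes of one kind. By (9) and the absence of double pairs, none is adjacent to holes of both kinds. Hence
$$2k\mu_k\le sk\binom{2s}s,\qquad\text{that is,}\qquad\mu_{2s+1}\le\frac s2\binom{2s}s. \tag{13}$$

For $s=3,4,5,6$, the last expression is $30,140,630,2772$. The trinomial coefficients give $\mu_7=36$, $\mu_9=232$, $\mu_{11}=1585$, and $\mu_{12}=4213$. At each later step, the right side of (13) grows by a factor $4+2/s\le5$. Together with (7), this excludes all $s\ge3$.

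For $s=2$, we have $\mu_5=6$, so (13) is an equality. Thus all but a vanishing fraction of the points counted above are adjacent to two holes of the same kind. Upper holes have positive density. We can therefore choose an upper hole $x$ for which each of the five points $x-e_j$ is adjacent to a second upper hole.

By (11), each column of $Z$ contains a zero. There is one zero in each row, so each column contains exactly one. The off-diagonal entries of each column are therefore $-1,-1,0,1$.

Fix $j$ and its second hole $x'=x+e_i-e_j$, and let $l$ be the row with $Z_{lj}=1$. Since $Z_{ij}=-1$, we have $l\notin\{i,j\}$. Also $Z'_{il}=Z_{jl}=-1$, so $Z'_{li}\ne-1$. By (10), $Z'_l=Z_l+e_i-e_j$, and in particular $Z'_{lj}=0$.

Both $Z_l$ and $Z'_l$ contain exactly two entries $-1$, so $Z_{li}\ne-1$. Hence $l\notin R\cup R'$. Only two indices remain outside $\{i,j,l\}$, so $R=R'$. Now (11) places two zeros in column $j$, a contradiction. ∎

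### C. Proof of Theorem 3

Identify types with count vectors, and let $M_n=\binom{n+k-1}{k-1}$ be their number. For each fixed $R$, only $O(n^{k-2})=o(M_n)$ of them have a count at most $R$.

Each type lies in at most $|B|$ balls, so $\tau^*\ge M_n/|B|$. Conversely, place mass $1/|B|$ on every type, and an additional unit mass on every type with a count at most $m$. This is a fractional cover. Hence $\tau^*=(1+o(1))M_n/|B|$, which proves the formula for $\mathrm{PUT}(D)$.

Suppose that a periodic set $T\subset\Lambda$ of density $\theta/|B|$ satisfies $T+B=\Lambda$. Translate $T$ to the hyperplane of count vectors, retain the points that are types, and add all types with a count at most $m$. This gives
$$\tau\le(\theta+o(1))M_n/|B|,\qquad\text{so}\qquad\limsup\Delta\le\log\theta. \tag{14}$$
The perfect codes constructed in Appendix B are sublattices and have $\theta=1$. They give $\Delta\to0$ in the stated cases.

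Conversely, suppose $\Delta\to0$ along a subsequence. Optimal covers then have $(1+o(1))M_n/|B|$ centers, so only $o(M_n)$ types are covered more than once. For each fixed $R$ and all large $n$ in the subsequence, there is thus a lattice ball of radius $R$, away from the boundary, in which every point is covered exactly once. Translate these balls to the origin and let $R\to\infty$. A diagonal argument produces a perfect code in $\Lambda$. By Theorem 2, $\liminf\Delta>0$ in all remaining cases.

For the general upper bound, put $h=2m+1$. For $0\le u<hk$, let $v(u)$ be the sum of the first $u$ terms of the periodic sequence $e_1,\dots,e_k,e_1,\dots$. Given $x\in\Lambda$, let $z(u)\in\{-m,\dots,m\}^k$ be congruent to $x-v(u)$ modulo $h$, and put $S(u)=\sum_iz_i(u)$.

As $u$ runs cyclically through its $hk$ values, $S$ decreases by at most $1$ at each step. Its average is zero, because each coordinate takes every residue equally often. Hence $S(u)=0$ for some $u$. Since $S(u)\equiv-u\pmod h$, this $u$ is a multiple of $h$.

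It follows that the union of the $k$ sets $\Lambda\cap(v(u)+h\mathbb Z^k)$ with $h\mid u$ is a periodic cover of $\Lambda$. Each of these sets is a coset of $h\Lambda$, so $\theta\le k|B|/h^{k-1}$. Applying (F2) to a sum of $k$ independent uniform variables on $\{-m,\dots,m\}$ gives $|B|/h^k\le C/(h\sqrt k)$. Thus $\theta\le C\sqrt k$, and (14) completes the proof. ∎
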